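\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Error Bound for High-Dimensional Discrete Choice Models with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the tail probability bound of Sawada and Kawaguchi (2020), which determines the error rate of $l_1$-regularized GMM in a random-coefficients logit model with high-dimensional attributes. The proof has two elementary steps. Two of the differentiated share equations show that the inverse demand is Lipschitz in the sup norm of the utility indices. A replacement of random signs then gives the same tail bound as for a linear model. The argument needs a weaker condition on choice probabilities than the original one, and it lowers the dependence on the number of products $J$ from $J^2$ to $\sqrt J$.
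\end{abstract}

\section{Introduction}

Product descriptions and images can supply a demand model with more attributes than there are markets. If consumers differ in their tastes for these attributes, the unobserved quality of a product is a non-linear function of a high-dimensional parameter, defined only implicitly by the share equations. The main task in analyzing a regularized estimator is then to show that the sample moments are close to the population moments uniformly over an $l_1$ ball.

Several papers add high-dimensional attributes to the model of \citet{blp}. \citet{gillen} and \citet{jin} keep the non-linear parameters low-dimensional. \citet[henceforth SK]{sk} let the attributes enter the random part of utility through a fixed number of indices, and use the regularized GMM framework of \citet{bcchk}. Their main theorem, Theorem 1, is the uniform bound just described. Its proof splits each score into one term per index, bounds the terms with an estimate of the inverse share Jacobian from \citet{blinp}, and adapts the case-by-case proof of the contraction inequality of \citet{lt}. It finishes by appeal to a lemma of \citet{bcchk}. We prove this theorem without any of these steps and deduce the error rate. SK's later result on de-biasing takes that rate as an input and is not treated here.

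General tools for functions of several indices are available. \citet{chi} proves comparison inequalities for functions that are Lipschitz in the sup norm, either under a vanishing condition or with a constant exponential in the number of indices. \citet{vdg} combines generic chaining with a concentration inequality. The closest work is \citet{maurer}, who compares expected suprema by joining Khintchine's inequality to the replacement argument of \citet{mz}, and \citet[Theorem E.1]{lei}, who extend that comparison to convex functions of the supremum by an approximation argument. Our Lemma \ref{lem.tail} is a pared-down version of this line of reasoning, and we claim no priority for the comparison inside it. In the sup norm Khintchine's inequality is not needed, and a single hinge function is enough for a tail bound, so neither approximation nor concentration of the supremum is needed. The matching property of demand, a sup-norm Lipschitz constant free of $J$, was suggested in Remark 1 of SK, where its use is left open. Lemma \ref{lem.lip} proves it by a maximum principle. The only outside result we use beyond textbook facts is the share inversion of \citet{berry}, which defines the estimator.

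Section 2 sets up the model and the estimator. Section 3 proves the tail bound and the error rate, and Section 4 concludes. The Appendix proves the two lemmas.

\section{Demand estimation by regularized GMM}

\subsection{Model}

Write $[m]=\{1,\ldots,m\}$. We observe independent markets $\tilde X_i=(X_i,S_i,W_i)$, $i\in[n]$, and drop $i$ when discussing one market. A market has products $j\in[J]$ with attributes $X_{jl}$, $l\in[L]$, an outside good $j=0$, positive shares $S_0,\ldots,S_J$ that sum to one, and instruments $W$. The attributes are partitioned into groups $L_1,\ldots,L_G$. For $\theta=(\beta',\gamma')'\in\mathbb R^{2L}$, define the indices
\[
 \nu_{j0}(\theta)=\sum_{l\in[L]}X_{jl}\beta_l,\qquad
 \nu_{jg}(\theta)=\sum_{l\in L_g}X_{jl}\gamma_l,\qquad j\in[J],\ g\in[G].
\]
Stack them as $N\theta$, where $N$ is a $J(G+1)\times 2L$ matrix. The column of $N$ belonging to $\beta_l$ or to $\gamma_l$ consists of $X_{1l},\ldots,X_{Jl}$ and zeros.

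The utility of product $j$ is $\nu_{j0}+\xi_j+\sum_{g\in[G]}\nu_{jg}b_g$ plus an independent Type-I extreme value error. Here $\xi_j$ is unobserved quality, and the taste vector $b$ has distribution $F$ with $\int b_g^2\,dF=1$. SK take $F=N(0,I_G)$.

\subsection{Moment condition}

Given mean utilities $d_1,\ldots,d_J$, a consumer with taste $b$ chooses $j$ with probability
\[
 s_j=\frac{e^{v_j}}{\sum_{m=0}^J e^{v_m}},\qquad
 v_j=d_j+\sum_{g\in[G]}\nu_{jg}(\theta)b_g,
\]
where $d_0=0$ and $\nu_{0g}=0$. By \citet{berry}, for each $\theta$ exactly one vector $d=d(\theta)$ solves
\begin{equation}\label{eq.share}
 \int s_j\,dF=S_j,\qquad j=0,\ldots,J.
\end{equation}
Let $s_j(b;\theta)$ be the choice probability at this solution. The implied quality and the scores are
\[
 \xi_j(\theta)=d_j(\theta)-\nu_{j0}(\theta),\qquad
 f_{jk}(\tilde X;\theta)=\xi_j(\theta)h_{jk}(W),\qquad j\in[J],\ k\in[K],
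\]
for given functions $h_{jk}$. The scores have mean zero at the true value $\theta_0\in\Theta\subset\mathbb R^{2L}$.

\subsection{Regularized GMM problem}

Let $\mathbb E_n$ be the average over markets and $\mathbb G_n$ be $\sqrt n$ times the centered average. Put $\hat f(\theta)=\mathbb E_n f(\tilde X;\theta)$ and $f(\theta)=E\hat f(\theta)$. The estimator $\hat\theta$ minimizes $\|\theta\|_1$ over $\theta\in\Theta$ subject to $\|\hat f(\theta)\|_\infty\le\lambda$. Whenever $\theta_0$ is feasible, $\hat\theta$ lies in
\[
 \mathcal R(\theta_0)=\{\theta\in\Theta:\|\theta\|_1\le\|\theta_0\|_1\}.
\]

\section{Bounds on the estimation error}

\subsection{Identifiability condition}

The following condition, which SK take from \citet{bcchk}, converts a bound on moments into a bound on parameters. It is used only in Theorem \ref{thm.rate}.

\begin{assumption}\label{ass.id}
The vector $\theta_0$ has at most $s$ non-zero entries. Let $\Gamma$ be the Jacobian of $f$ at $\theta_0$. There are $\mu_n,\epsilon^*>0$ such that, for all $\theta\in\mathcal R(\theta_0)$, $q\in\{1,2\}$ and $\epsilon\le\epsilon^*$,
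\[
 \|\Gamma(\theta-\theta_0)\|_\infty\ge s^{-1/q}\mu_n\|\theta-\theta_0\|_q,
\]
and $\|f(\theta)-f(\theta_0)\|_\infty\le\epsilon$ implies $\|\Gamma(\theta-\theta_0)\|_\infty\le2\epsilon$.
\end{assumption}

\subsection{Tail probability bound}

SK assume that, almost surely and throughout the parameter space,
\begin{equation}\label{eq.skshare}
 c_1/J<s_j(b;\theta)<c_2/J\qquad\text{for $j=0,\ldots,J$ and almost every $b$,}
\end{equation}
with positive constants $c_1,c_2$. We need only an averaged form of this condition.

\begin{assumption}\label{ass.sub}
There is a constant $\kappa$ such that, almost surely, for all $\theta$ in the convex hull of $\mathcal R(\theta_0)$ and all $j,m\in\{0,\ldots,J\}$,
\[
 \int\|b\|_1\,s_j(b;\theta)\,dF\le\kappa J\int s_j(b;\theta)s_m(b;\theta)\,dF.
\]
\end{assumption}

Under \eqref{eq.skshare} the first integral is at most $c_2G/J$ and the second is at least $c_1^2/J^2$, so we can take $\kappa=c_2G/c_1^2$.

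\begin{theorem}\label{thm.tail}
Let $\delta_n\in(0,1)$. Suppose that Assumption \ref{ass.sub} holds and that
\begin{enumerate}
 \item $\mathbb E_n\mathrm{Var}\big(f_{jk}(\tilde X;\theta)-f_{jk}(\tilde X;\theta_0)\big)\le B_{1n}^2$ for all $\theta\in\mathcal R(\theta_0)$, $j\in[J]$ and $k\in[K]$;
 \item each of the events
 \[
  \max_{j,m\in[J],\,k\in[K],\,l\in[L]}\mathbb E_n\big(X_{ml}^2h_{jk}^2(W)\big)\le B_{2n}^2
  \qquad\text{and}\qquad
  \|\mathbb G_nf(\tilde X;\theta_0)\|_\infty\le l_n
 \]
 has probability at least $1-\delta_n/6$.
\end{enumerate}
Then, with probability at least $1-\delta_n$,
\begin{equation}\label{eq.main}
 \sup_{\theta\in\mathcal R(\theta_0)}\|\hat f(\theta)-f(\theta)\|_\infty\le n^{-1/2}(\tilde l_n+l_n),
\end{equation}
where
\[
 \tilde l_n=2B_{1n}+8(1+4\kappa)\sqrt J\,B_{2n}\|\theta_0\|_1\log^{1/2}(8JKL/\delta_n).
\]
\end{theorem}

\begin{proof}
For $t\in T=\mathcal R(\theta_0)-\theta_0$, let
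\[
 \phi_i(j,k,t)=n^{-1/2}\big(f_{jk}(\tilde X_i;\theta_0+t)-f_{jk}(\tilde X_i;\theta_0)\big),\qquad Z=\sum_{i\in[n]}\phi_i.
\]
Write $\|\cdot\|_*$ for the supremum of the absolute value over $(j,k,t)$; it is measurable by continuity in $t$. The left side of \eqref{eq.main} is at most $n^{-1/2}(\|Z-EZ\|_*+\|\mathbb G_nf(\tilde X;\theta_0)\|_\infty)$. It therefore suffices to show that $P(\|Z-EZ\|_*>\tilde l_n)\le5\delta_n/6$.

Fix $j$, $k$ and a sample in the first event of condition 2. Lemma \ref{lem.lip} gives
\begin{equation}\label{eq.A}
 |\phi_i(j,k,t)-\phi_i(j,k,\bar t)|\le\|A_i(t-\bar t)\|_\infty,\qquad
 A_i=n^{-1/2}(1+4\kappa)h_{jk}(W_i)N_i.
\end{equation}
When $A_1,\ldots,A_n$ are stacked, each column has Euclidean norm at most $\rho=(1+4\kappa)\sqrt J B_{2n}$. Apply Lemma \ref{lem.tail} with $p=2L$, $r=2\|\theta_0\|_1$ and $a=2\log^{1/2}(8JKL/\delta_n)$. Take a union bound over $(j,k)$ and average over the sample. For independent Rademacher signs $\sigma_i$, independent of the data, this yields
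\begin{equation}\label{eq.signed}
 P\Big(\Big\|\sum_i\sigma_i\phi_i\Big\|_*>ar\rho\Big)\le\frac{\delta_n}{6}+8JKL\,e^{-a^2/2}\le\frac{\delta_n}{6}+\frac{\delta_n}{8}.
\end{equation}

The rest is the usual symmetrization \citep[Lemma 2.3.7]{vw}, which we spell out. Note that $\tilde l_n=2B_{1n}+2ar\rho$. Let $Z^\circ=\sum_i\phi_i^\circ$ come from an independent copy of the sample. Given a sample with $\|Z-EZ\|_*>\tilde l_n$, fix a point $(j,k,t)$ where $|Z-EZ|>\tilde l_n$. By condition 1 and Chebyshev's inequality, $|Z^\circ-EZ|\le2B_{1n}$ at that point with probability at least $3/4$. Hence
\[
 \tfrac34P(\|Z-EZ\|_*>\tilde l_n)\le P(\|Z-Z^\circ\|_*>2ar\rho)\le2P\Big(\Big\|\sum_i\sigma_i\phi_i\Big\|_*>ar\rho\Big),
\]
where the last step holds because $Z-Z^\circ$ has the law of $\sum_i\sigma_i(\phi_i-\phi_i^\circ)$. By \eqref{eq.signed}, $P(\|Z-EZ\|_*>\tilde l_n)\le7\delta_n/9<5\delta_n/6$.
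\end{proof}

SK state condition 2 with $m=j$ only, although the last display of their proof uses it for all pairs of products. Part (a) below is their theorem with the condition as used, and part (b) is their theorem with the condition as stated.

\begin{corollary}[Theorem 1 of SK]\label{cor.sk}
With probability at least $1-\delta_n$, inequality \eqref{eq.main} holds with $\tilde l_n$ replaced by
\[
 C\Big(B_{1n}+2\sqrt2\,J^2G\,B_{2n}\sup_{\theta\in\Theta}\|\theta\|_1\log^{1/2}(8J^2GKL/\delta_n)\Big)
\]
in each of the following cases.
\begin{enumerate}
 \item[(a)] Conditions 1 and 2 hold, \eqref{eq.skshare} holds on the convex hull of $\mathcal R(\theta_0)$, and $C=3(1+4c_2/c_1^2)$.
 \item[(b)] Condition 1 holds, condition 2 holds with the maximum restricted to $m=j$, \eqref{eq.skshare} holds on $\mathcal R(\theta_0)$, $F=N(0,I_G)$, and $C=3$.
\end{enumerate}
\end{corollary}

\begin{proof}
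For (a), put $\kappa=c_2G/c_1^2$ in Theorem \ref{thm.tail}. In case (b), $\log(s_j/s_0)=d_j+\sum_{g\in[G]}\nu_{jg}b_g$ is a bounded affine function of $b\in\mathbb R^G$. So on $\mathcal R(\theta_0)$ we have $\nu_{jg}=0$ for $g\in[G]$ and $\xi_j=\log(S_j/S_0)-X_j'\beta$. Then \eqref{eq.A} holds with the single row $A_i=n^{-1/2}h_{jk}(W_i)(X_{ij}',0)$, and the same proof applies with $\rho=B_{2n}$.
\end{proof}

\begin{remark}\label{rem.normal}
The proof of (b) shows that, for normal tastes, \eqref{eq.skshare} taken literally excludes random coefficients. Theorem \ref{thm.tail} makes no use of this, and Assumption \ref{ass.sub} does admit normal random coefficients. Suppose that $S_j\ge c/J$ for $j=0,\ldots,J$, and that $|\nu_{jg}|\le M$ for $g\in[G]$ on $\mathcal R(\theta_0)$, hence on its convex hull. Then $s_j(b;\theta)/s_j(0;\theta)$ lies between $e^{-2M\|b\|_1}$ and $e^{2M\|b\|_1}$. With $I_+=\int(1+\|b\|_1)e^{2M\|b\|_1}dF$ and $I_-=\int e^{-4M\|b\|_1}dF$, we get
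\[
 \int\|b\|_1s_j\,dF\le I_+s_j(0;\theta),\qquad
 \int s_js_m\,dF\ge I_-s_j(0;\theta)s_m(0;\theta),\qquad
 s_m(0;\theta)\ge\frac{c}{JI_+}.
\]
Thus Assumption \ref{ass.sub} holds with $\kappa=I_+^2/(cI_-)$, which depends only on $c$, $M$ and $G$.
\end{remark}

The error rate follows by the argument of \citet[Proposition 3.1]{bcchk}.

\begin{theorem}\label{thm.rate}
Suppose that Assumption \ref{ass.id} and the hypotheses of Theorem \ref{thm.tail} or Corollary \ref{cor.sk} hold, with the corresponding $\tilde l_n$. Suppose also that $\|\hat f(\theta_0)\|_\infty\le\lambda$ with probability at least $1-\alpha$, and that $\epsilon_n\equiv\lambda+n^{-1/2}(\tilde l_n+l_n)\le\epsilon^*$. Then, with probability at least $1-\alpha-\delta_n$,
\[
 \|\hat\theta-\theta_0\|_q\le2s^{1/q}\mu_n^{-1}\epsilon_n,\qquad q\in\{1,2\}.
\]
\end{theorem}

\begin{proof}
With the stated probability, $\theta_0$ is feasible and \eqref{eq.main} holds. Then $\hat\theta\in\mathcal R(\theta_0)$. Since $f(\theta_0)=0$,
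\[
 \|f(\hat\theta)-f(\theta_0)\|_\infty\le\|\hat f(\hat\theta)\|_\infty+\|\hat f(\hat\theta)-f(\hat\theta)\|_\infty\le\epsilon_n.
\]
Assumption \ref{ass.id} now gives $s^{-1/q}\mu_n\|\hat\theta-\theta_0\|_q\le2\epsilon_n$.
\end{proof}

Theorem 2 of SK displays neither the term $\lambda$ nor the range $\epsilon_n\le\epsilon^*$. Both appear in the results of \citet{bcchk} from which it is derived, and $\lambda$ cannot be left unrestricted, since a large $\lambda$ gives $\hat\theta=0$. For $\lambda=O(n^{-1/2}(\tilde l_n+l_n))$, Theorem \ref{thm.rate} gives their rate $s^{1/q}\mu_n^{-1}n^{-1/2}(\tilde l_n+l_n)$.

\section{Conclusion}

The uniform bound for the random-coefficients moments follows from a sup-norm Lipschitz property of the inverse demand and one comparison of random signs. Treating all indices together shortens the proof, and it replaces the factor $J^2G$ by $\sqrt J\,G$ under SK's share condition. The bound is still polynomial in $J$, so it does not cover exponentially many products.

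\appendix
\section{Supporting Lemmas}

The first lemma examines the two goods whose mean utilities have the largest and the smallest derivative. This is a discrete maximum principle, of the kind used in Doeblin's argument for Markov chains.

\begin{lemma}\label{lem.lip}
Under Assumption \ref{ass.sub}, almost surely, for all $\theta,\bar\theta\in\mathcal R(\theta_0)$ and $j\in[J]$,
\[
 |\xi_j(\theta)-\xi_j(\bar\theta)|\le(1+4\kappa)\|N(\theta-\bar\theta)\|_\infty.
\]
\end{lemma}

\begin{proof}
Put $w_{jm}=\int s_js_m\,dF>0$, and let sums over $m$ run from $0$ to $J$. Since $\int\|b\|_1dF<\infty$, the left side of \eqref{eq.share} is continuously differentiable in $(d,\theta)$. For the inside goods, its Jacobian in $d$ has off-diagonal entries $-w_{jm}$ and diagonal entries $\sum_{m\ne j}w_{jm}$. This matrix is strictly diagonally dominant because $w_{j0}>0$, so $d(\theta)$ is continuously differentiable by the implicit function theorem.

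Let $\Delta=\|N(\theta-\bar\theta)\|_\infty$, and let a dot denote the derivative along $\bar\theta+\tau(\theta-\bar\theta)$, $\tau\in[0,1]$. Then $|\dot v_j-\dot d_j|\le\Delta\|b\|_1$. The shares stay fixed along the path, so
\[
 0=\int\dot s_j\,dF=\int s_j\sum_m s_m(\dot v_j-\dot v_m)\,dF,\qquad j=0,\ldots,J.
\]
Using $\sum_ms_m=1$ and then Assumption \ref{ass.sub}, we obtain
\[
 \Big|\sum_m w_{jm}(\dot d_j-\dot d_m)\Big|\le2\Delta\int\|b\|_1s_j\,dF\le2\kappa J\Delta\min_m w_{jm}.
\]
Let $j_+$ maximize and $j_-$ minimize $\dot d_j$ over $\{0,\ldots,J\}$. For each of these two goods the terms on the left have a common sign, so
\[
 \sum_m(\dot d_{j_+}-\dot d_m)\le2\kappa J\Delta,\qquad
 \sum_m(\dot d_m-\dot d_{j_-})\le2\kappa J\Delta.
\]
Adding gives $(J+1)(\dot d_{j_+}-\dot d_{j_-})\le4\kappa J\Delta$. As $\dot d_0=0$, every $|\dot d_j|$ is at most $4\kappa\Delta$. Therefore $|\dot\xi_j|\le(1+4\kappa)\Delta$, and we integrate over $\tau$.
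\end{proof}

The second lemma says that a signed sum of Lipschitz functions obeys the usual bound for a linear function on an $l_1$ ball. The replacement step follows \citet{mz} and \citet{maurer}. Averaging out all signs but one appears in \citet{chi}, and bounding a tail through a hinge function $y_+=\max\{y,0\}$ is a standard device; see \citet{bentkus}.

\begin{lemma}\label{lem.tail}
Let $0\in T\subset\{t\in\mathbb R^p:\|t\|_1\le r\}$. Let $A_1,\ldots,A_n$ be fixed matrices with $p$ columns such that each column of the stacked matrix has Euclidean norm at most $\rho$. Suppose that the fixed functions $\phi_i:T\to\mathbb R$ satisfy $\phi_i(0)=0$ and $|\phi_i(t)-\phi_i(\bar t)|\le\|A_i(t-\bar t)\|_\infty$. Then, for independent Rademacher signs $\sigma_i$ and every $a\ge1$,
\[
 P\Big(\sup_{t\in T}\Big|\sum_i\sigma_i\phi_i(t)\Big|>ar\rho\Big)\le4p\,e^{-a^2/2}.
\]
\end{lemma}

\begin{proof}
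If $r\rho=0$, all $\phi_i$ vanish. Otherwise rescale $\phi_i$ and $A_i$ so that $r\rho=1$. Let $\eta_i$ be vectors of further independent signs, and put $Y_i(t)=\eta_i'A_it$. Every fixed vector $z$ satisfies $z_m=E[\eta_{im}\,\eta_i'z]$, so $\|z\|_\infty\le E|\eta_i'z|$. Hence, for any bounded $u:T\to\mathbb R$ and any $t,\bar t\in T$,
\begin{align*}
 (u+\phi_i)(t)+(u-\phi_i)(\bar t)&\le E\big[u(t)+u(\bar t)+|Y_i(t)-Y_i(\bar t)|\big]\\
 &\le E\big[\sup_T(u+Y_i)+\sup_T(u-Y_i)\big]=2E\sup_T(u+Y_i).
\end{align*}
Taking the supremum over $t$ and $\bar t$ gives $E\sup_T(u+\sigma_i\phi_i)\le E\sup_T(u+Y_i)$. Apply this for $i=1,\ldots,n$ in turn, conditioning on the other summands and absorbing them into $u$. The result is
\begin{equation}\label{eq.compare}
 E\sup_T\Big(u+\sum_i\sigma_i\phi_i\Big)\le E\sup_T\Big(u+\sum_iY_i\Big).
\end{equation}

Put $U=\sup_T\sum_i\sigma_i\phi_i$, $V=\sup_T\sum_iY_i$ and $c=a-1/a\ge0$. Choose $u(0)=c$ and $u=0$ elsewhere. Both sums vanish at $t=0$, so \eqref{eq.compare} reads $E\max\{U,c\}\le E\max\{V,c\}$, that is, $E(U-c)_+\le E(V-c)_+$. By Markov's inequality and $y_+\le e^{y-1}$,
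\[
 P(U>a)\le aE(U-c)_+\le aE(V-c)_+\le e^{-a^2}Ee^{aV}.
\]
Finally, $V\le\max_{l\in[p]}|Q_l|$ with $Q=r\sum_iA_i'\eta_i$. Each $Q_l$ is a linear combination of independent signs whose squared coefficients sum to at most $r^2\rho^2=1$. Since $\cosh y\le e^{y^2/2}$,
\[
 Ee^{aV}\le\sum_{l\in[p]}E\big(e^{aQ_l}+e^{-aQ_l}\big)\le2p\,e^{a^2/2}.
\]
Thus $P(U>a)\le2p\,e^{-a^2/2}$. The same bound holds with $-\phi_i$ in place of $\phi_i$, and adding the two completes the proof.
\end{proof}

\end{document}
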